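\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\hb}{\hat\beta}
\newcommand{\hg}{\hat\gamma}

\begin{document}
\begin{frontmatter}

\title{How to Hedge a Campaign: The Price of Underestimating SIS and SIR Information Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal campaigns are computed from spreading and recovery rates that are seldom known. We determine how much reach this ignorance must cost. The campaigner has an untargeted recruitment control with a quadratic budget. She also has a pessimistic estimate of the time varying rates, whose error integrates to at most $\Delta$. We discount the Pontryagin control of the estimated model by $e^{-\Delta x}$, where $x$ is the fraction of the budget already spent. For the Susceptible-Infected-Susceptible (SIS) model on every mean field network, and for every deadline and budget, this campaign is within a factor $K(\Delta)+1$ of the optimal reach, where
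\[
K(\Delta)=\sqrt{(\Delta/2)\coth(\Delta/2)}=\sqrt{\Delta/2}+O(1).
\]
With no seeds and in the limit of small budgets, no open loop strategy guarantees a factor below $K(\Delta)$, no feedback strategy guarantees one below $K(\Delta)-1$, and the undiscounted control can lose a factor $\cosh(\Delta/2)$. For the exact stochastic epidemic without recovery on a completely unknown time varying network of $N$ nodes, the best open loop factor valid for all budgets is exactly $K(\ln N)$. For the homogeneous Susceptible-Infected-Recovered (SIR) model with bounded integrated recovery rate, the best factor is $\sqrt{\Delta/2}+O(1)$. For open loop strategies it keeps the order $\sqrt\Delta$ when a separately budgeted word-of-mouth control is added. Without the bound on recovery it is at least exponential in $\Delta$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A campaigner who wants a message to be widely known by a deadline must decide when to spend her budget. The answer depends on how readily people pass the message on and how quickly they drop it. These rates change with public interest, and the value of a person recruited today depends on the rates of tomorrow. Even perfect measurement of the past does not supply the inputs that an optimal control computation needs.

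Kandhway and Kuri \cite{kk14} formulated campaigning as the optimal control of SIS and SIR epidemics with a time varying spreading rate. They found numerically that the shape of the optimal control depends on the profile of this rate, and inferred that the profile should be determined beforehand. They closed by asking how sensitive campaigns are to estimation errors. We answer this question and the design question behind it: \emph{which campaign should be run when the rates are uncertain, and how close can it come to the campaign that knows them?}

Trusting the estimate can cost a factor that is exponential in the error. One additional term in the optimality system reduces the loss to the square root of the error. In the SIS model, no strategy improves on this guarantee by more than an additive constant.

\textbf{\emph{Related Work:}} Optimal campaigns have been studied for homogeneous populations \cite{karnik,kk14}, for degree classes, including under a fixed budget \cite{kk16}, and for the exact Bass model on networks \cite{fibich}. These works take the rates as given. Uncertain parameters have been studied for static decisions. He and Kempe \cite{he} and Chen et al.\ \cite{chen} choose a seed set to maximize the worst ratio between its influence and the optimal influence, and Chen et al.\ show that the best ratio can be very small. Staib and Jegelka \cite{staib} treat robust budget allocation on a bipartite graph. We borrow the ratio criterion of \cite{he,chen}. We are not aware of an earlier guarantee of this kind for the timing of a campaign in an epidemic model.

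Discounting by an exponential function of the budget spent is a known device in online allocation \cite{mehta,zhou}, and is closely related to one-way trading \cite{elyaniv}. Lin et al.\ \cite{lin} extend one-way trading to concave revenues with bounded marginal value. In those problems revenues add up over time, and the current price is seen before each decision. Neither holds here, because recruits interact through the epidemic and their value depends on future rates. Serving many objectives at a logarithmic loss by controlling prefix sums is also familiar from \cite{goel}. Our main new step, Lemma \ref{lem:transfer}, compresses the effect of an unknown nonlinear network into one monotone function of time. For stochastic networks we use the graphical construction of Harris \cite{harris} and the coverage viewpoint of \cite{kkt}.

\textbf{\emph{Our main contributions are these.}} The loss of a campaign is the optimal reach at the same budget divided by its own reach. The number $\Delta$ bounds the integrated error of a pessimistic estimate. All lower bounds are for small budgets and no seeds, up to a factor that tends to one with vanishing budget.
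\begin{enumerate}[(i)]
\item We construct a \emph{hedged campaign} from the estimate alone. Its loss is at most $K(\Delta)+1$ on every mean field SIS network, whatever the deadline, the budget and the size of the rates (Theorem \ref{thm:main}).
\item Already in a homogeneous population, every open loop strategy can lose $K(\Delta)$. Every strategy that observes the true rates as they unfold can lose $K(\Delta)-1$ (Theorem \ref{thm:lower}).
\item For the exact stochastic SIS process on $N$ nodes with recovery rates at most $\gamma$, one campaign is within a factor $K(\ln N+\gamma T)+1$ of the best open loop campaign on every time varying network. Without recovery, the optimal factor is exactly $K(\ln N)$ (Theorem \ref{thm:stoch}).
\item For the homogeneous SIR model with bounded integrated recovery rate, the best guarantee is $\sqrt{\Delta/2}+O(1)$. With a separate word-of-mouth budget, the best open loop guarantee has the same order. Some bound on recovery is necessary (Theorems \ref{thm:sir} and \ref{thm:wom}).
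\item In the homogeneous SIS model with errors only in the spreading rate, the control that trusts the estimate has worst loss between $\cosh(\Delta/2)$ and $\cosh\Delta$ (Theorem \ref{thm:plug}).
\end{enumerate}

Sections \ref{sec:sis} and \ref{sec:sir} set up the two models, and Sections \ref{sec:sisan} and \ref{sec:siran} analyze them. Section \ref{sec:results} compares hedging with the usual strategies, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation: SIS Epidemic}
\label{sec:sis}

The campaign runs during $[0,T]$. All rates are bounded, measurable, nonnegative functions of time. Integrals without limits are over $[0,T]$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2[0,T]$. The campaigner recruits susceptible individuals at a rate $u(t)$, which is the same for everybody and is chosen from
\[
U=\Big\{u \text{ measurable}:\ 0\le u(t)\le u_{max},\ \int u^2\,dt\le B\Big\},\qquad 0<B<u_{max}^2T .
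\]
(For larger $B$, the control $u\equiv u_{max}$ is optimal in every SIS system.)

The population has $n$ classes, which may be degree classes, regions or single nodes. The infected fraction $i_j$ of class $j$ follows the model of \cite{ly} with recruitment added:
\begin{equation}
\dot i_j=f_j(t,i):=(1-i_j)\Big(\sum_k\beta_{jk}(t)\,i_k+u(t)\Big)-\gamma_j(t)\,i_j .
\label{eq:sis}
\end{equation}
The \emph{reach} is $F(u)=\sum_jw_ji_j(T)$, where the weights $w_j\ge0$ sum to one, and $F^*=\sup_UF$. The case $n=1$ is the SIS model of \cite{kk14}. That paper minimizes $-F(u)+b\int u^2dt$, and any such minimizer maximizes the reach at its own budget. We compare campaigns by their reach at equal budgets.

The campaigner does not know $n$, the weights, the rates or the initial state. She has the following information, in which $\beta_j=\sum_k\beta_{jk}$.

\begin{definition}\label{def:error}
An \emph{estimate} consists of two rates $\hb(t),\hg(t)$ and a number $y_0\in[0,1)$. System (\ref{eq:sis}) is \emph{within error $\Delta$} of the estimate if
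\[
\beta_j(t)\ge\hb(t),\qquad \gamma_j(t)\le\hg(t),\qquad i_j(0)\ge y_0\qquad\text{for all } j,t,
\]
and the function $\varepsilon(t)=\max_j\{\beta_j(t)-\hb(t)+\hg(t)-\gamma_j(t)\}$ satisfies $\int\varepsilon\,dt\le\Delta$.
\end{definition}

Two-sided confidence bands for the rates give such an estimate: take their unfavourable ends, and let $\Delta$ be their total area. The choice $\hb=0$, $y_0=0$ is always pessimistic. Section \ref{sec:sign} shows that pessimism cannot be dispensed with.

\begin{definition}\label{def:loss}
An \emph{open loop strategy} is a possibly random element of $U$ that does not depend on the true system. A \emph{causal strategy} may depend on the true system, but its control on $[0,t]$ depends only on the initial state, the true rates on $[0,t]$ and private randomness. The \emph{loss} of a strategy $u$ on a system is $F^*/\E F(u)$.
\end{definition}

Causal strategies include state feedback and online estimation of the rates. The \emph{price} of the error $\Delta$ is the smallest worst case loss that a strategy can achieve, maximized over $T$, $B$, $u_{max}$ and the estimate. We write
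\[
R=e^\Delta,\qquad K(\Delta)^2=\frac\Delta2\coth\frac\Delta2=\frac{\Delta(R+1)}{2(R-1)},\qquad K(0)=1,
\]
and abbreviate $K(\Delta)$ to $K$. Note that $\max\{1,\Delta/2\}\le K^2\le1+\Delta/2$.

We often use the comparison principle \cite{smith}. If a vector field is Lipschitz in the state and its $j$th component is nondecreasing in the other coordinates, then a subsolution that starts below a supersolution stays below it. This applies to (\ref{eq:sis}) on $[0,1]^n$ and shows that $F$ is nondecreasing in $u$.

\section{System Model and Problem Formulation: SIR Epidemic}
\label{sec:sir}

For SIR we keep the homogeneous model of \cite{kk14}, with a direct control $u_1$ and a word-of-mouth control $u_2$:
\begin{equation}
\dot s=-(\beta+u_2)si-u_1s,\qquad \dot i=(\beta+u_2)si+u_1s-\gamma i,\qquad \dot r=\gamma i .
\label{eq:sir}
\end{equation}
Initially $(s,i,r)=(1-i_0,i_0,0)$ with $i_0<1$. The reach is the fraction ever informed, $G(u_1,u_2)=1-s(T)$. Each control has its own budget:
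\[
u_1\in U,\qquad 0\le u_2\le u_{2max},\qquad \int u_2^2\,dt\le B_2 .
\]
The case $B_2=0$ is direct recruitment alone. Strategies and losses are as in Definition \ref{def:loss}, with $G$ in place of $F$.

\begin{definition}
System (\ref{eq:sir}) is \emph{within error $\Delta$} of the estimate $(\hb,\hg,y_0)$ if $\beta\ge\hb$, $\gamma\le\hg$, $i_0\ge y_0$ and $\int(\beta-\hb)\,dt\le\Delta$. We put $\Gamma=\int\hg\,dt$.
\end{definition}

Errors in the recovery rate are not charged to $\Delta$ here, because the SIR bounds depend on $\Gamma$ separately.

\section{Analysis of the Hedged SIS Campaign}
\label{sec:sisan}

For a control $u$, the state and adjoint equations of the estimated model are
\begin{align}
\dot y&=(1-y)(\hb y+u)-\hg y, & y(0)&=y_0,\label{eq:y}\\
\dot\lambda&=-a\lambda,\qquad a:=\hb(1-2y)-\hg-u, & \lambda(T)&=1.\label{eq:lambda}
\end{align}
The estimated marginal value of recruitment is $p=\lambda(1-y)>0$. Pontryagin's principle prescribes a control proportional to $p$ and truncated at $u_{max}$ \cite{kk14}. We modify this rule.

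\begin{definition}
A \emph{hedged campaign} with parameter $\Delta$ is a control that, together with (\ref{eq:y})--(\ref{eq:lambda}) and some constant $c>0$, satisfies
\begin{equation}
u(t)=\min\big\{u_{max},\ c\,p(t)\,e^{-\Delta x(t)}\big\},\qquad x(t)=\frac1B\int_0^tu^2,\qquad x(T)=1 .
\label{eq:hedge}
\end{equation}
A hedged campaign with parameter $0$ is called a \emph{plug-in campaign}.
\end{definition}

From (\ref{eq:y})--(\ref{eq:lambda}),
\begin{equation}
\dot p/p=\hg/(1-y)-\hb(1-y).
\label{eq:p}
\end{equation}
Below the cap we have $\dot u/u=\dot p/p-\Delta u^2/B$, so hedging adds one damping term to the optimality system. An unexpected surge of interest multiplies only the recruits made before it, and the damping moves spending earlier to prepare for such a surge.

\subsection{Existence of a Hedged Campaign}

\begin{thm}\label{thm:exist}
A hedged campaign exists for every estimate and every $\Delta\ge0$.
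\end{thm}
\begin{proof}
For $\theta\ge0$, solve (\ref{eq:y}) forward in time together with
\[
\dot\ell=-a\ell,\quad \ell(0)=\theta,\qquad \dot x=u^2/B,\quad x(0)=0,\qquad u=\min\{u_{max},\ \ell(1-y)e^{-\Delta x}\}.
\]
The right hand side is locally Lipschitz in the state. Uniformly in $\theta$, the functions $a$ and $x$ are bounded, $y\ge0$, and $1-y\ge(1-y_0)\exp(-\int\hb\,dt-u_{max}T)$. Hence the solution exists on $[0,T]$, and $x(T)$ is continuous in $\theta$. For $\theta=0$ we have $x(T)=0$. For large $\theta$ we have $u\equiv u_{max}$ and $x(T)>1$. Choose $\theta$ with $x(T)=1$, and put $c=\ell(T)$ and $\lambda=\ell/c$.
\end{proof}

The campaign can thus be found by bisection on one number.

\subsection{Guarantee on Every Mean Field Network}

\begin{thm}\label{thm:main}
Let $u$ be a hedged campaign with parameter $\Delta$. On every system (\ref{eq:sis}) within error $\Delta$ of the estimate,
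\[
F^*\le\big(K(\Delta)+1\big)F(u).
\]
\end{thm}

The proof rests on two lemmas. The first holds for every control. The true marginal value of recruitment need not be a monotone multiple of $p$, since the true epidemic may saturate before the estimated one does. The lemma replaces it by such a multiple, and pays for the difference with the reach that the faster epidemic has already gained.

\begin{lem}\label{lem:transfer}
Let system (\ref{eq:sis}) be within error $\Delta$ of the estimate. Let $u\in U$, and let $p$ be computed from $u$. There is a nonincreasing function $q:[0,T]\to[1,R]$ such that
\begin{equation}
F(u)\ge\ip{u}{pq}\qquad\text{and}\qquad F(v)\le F(u)+\ip{v}{pq}\quad\text{for all }v\in U .
\label{eq:transfer}
\end{equation}
\end{lem}
\begin{proof}
Let $i$ be the true trajectory under $u$, and let $f$ be the vector field (\ref{eq:sis}) with this control. Put $\eta_j=(\beta_j-\hb)(1-y)+\hg-\gamma_j$, so that $0\le\eta_j\le\varepsilon$. Then
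\begin{equation}
\dot y-f_j(t,y\one)=-y\eta_j\le0,
\label{eq:sub}
\end{equation}
and comparison gives $i_j\ge y$ for all $j$. Define the true adjoint by
\begin{equation}
-\dot\mu_k=\sum_j\mu_j(1-i_j)\beta_{jk}-\mu_k\Big(\sum_l\beta_{kl}i_l+u+\gamma_k\Big),\qquad \mu_k(T)=w_k .
\label{eq:mu}
\end{equation}
The off-diagonal coefficients are nonnegative, so $\mu\ge0$. Write $S=\sum_j\mu_j$ and $D=\sum_j\mu_j\eta_j$, so that $0\le D\le\varepsilon S$.

\emph{Step 1: two comparisons.} Let $z(t)$ be an absolutely continuous curve and $d=z-i$. Since $f$ is quadratic, (\ref{eq:mu}) gives the identity
\[
\frac{d}{dt}\sum_j\mu_jd_j=\sum_j\mu_j\big(\dot z_j-f_j(t,z)\big)-\sum_{j,k}\mu_j\beta_{jk}d_jd_k .
\]
The last sum is nonnegative whenever all $d_j$ have the same sign.

First let $z$ be the true trajectory under $\max\{u,v\}$. Then $d\ge0$, $d(0)=0$, and $\dot z_j-f_j(t,z)=(v-u)_+(1-z_j)\le v(1-y)$. Hence
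\begin{equation}
F(v)\le F(\max\{u,v\})\le F(u)+\int vS(1-y)\,dt .
\label{eq:up}
\end{equation}
Next let $z=y\one$. Then $d\le0$ on $[0,T]$, and (\ref{eq:sub}) gives
\begin{equation}
F(u)\ge y(T)+\int yD\,dt .
\label{eq:down}
\end{equation}

\emph{Step 2: the function $q$.} Sum (\ref{eq:mu}) over $k$ and use $i_j\ge y$:
\[
-\dot S=\sum_j\mu_j\Big((1-i_j)\beta_j-\sum_l\beta_{jl}i_l-u-\gamma_j\Big)
\le\sum_j\mu_j\big(\beta_j(1-2y)-u-\gamma_j\big)\le aS+D .
\]
Thus $\rho=S/\lambda$ satisfies $\rho(T)=1$ and $-\dot\rho\le D/\lambda\le\varepsilon\rho$. By Gronwall's inequality, $\rho\le R$. Put
\[
q(t)=\max_{t\le\sigma\le T}\rho(\sigma).
\]
This function is nonincreasing, takes values in $[1,R]$, and has $q(T)=1$. Since $S(1-y)=p\rho\le pq$, inequality (\ref{eq:up}) gives the second claim in (\ref{eq:transfer}).

\emph{Step 3: the first claim.} Let $t<t'$. Either $q(t)=q(t')$, or $q(t)=\rho(\sigma)$ for some $\sigma\in[t,t']$ and then $q(t)-q(t')\le\rho(\sigma)-\rho(t')$. As $D\ge0$, in both cases $0\le q(t)-q(t')\le\int_t^{t'}D/\lambda$. So $q$ is absolutely continuous and $-\dot q\le D/\lambda$. By (\ref{eq:y})--(\ref{eq:lambda}),
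\[
\frac d{dt}(\lambda y)=\lambda(\hb y^2+u)\ge up .
\]
Integration by parts and (\ref{eq:down}) now give
\[
\ip{u}{pq}\le y(T)-\lambda(0)y_0q(0)-\int\lambda y\,\dot q\,dt\le y(T)+\int yD\,dt\le F(u).\qedhere
\]
\end{proof}

The second lemma says that the discount protects against every such $q$.

\begin{lem}\label{lem:discount}
Let $p$ be any bounded positive function, and let $u$ satisfy (\ref{eq:hedge}). For every nonincreasing $q:[0,T]\to[1,R]$ and every $v\in U$,
\[
\ip{v}{pq}\le K(\Delta)\,\ip{u}{pq}.
\]
\end{lem}
\begin{proof}
Put $\tilde p=ue^{\Delta x}/c$. The difference $p-\tilde p$ is nonnegative, and it vanishes unless $u=u_{max}\ge v$. Hence $\ip{v}{(p-\tilde p)q}\le\ip{u}{(p-\tilde p)q}$. Since $K\ge1$, it suffices to prove the claim with $\tilde p$ in place of $p$. For $\Delta=0$ this is the Cauchy--Schwarz inequality, so let $\Delta>0$.

The function $q$ is the average over $l\in[1,R]$ of the functions $1+(R-1)\one_{\{q>l\}}$. By linearity we may therefore assume $q=1+(R-1)\one_{[0,\tau]}$. Let $\xi=x(\tau)$. As $u^2dt=B\,dx$, for $k=1,2$ we have
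\[
\int u^2\big(e^{\Delta x}q\big)^kdt
=B\int_0^\xi e^{k\Delta(x+1)}dx+B\int_\xi^1e^{k\Delta x}dx
=B\int_\xi^{\xi+1}e^{k\Delta x}dx=Be^{k\Delta\xi}\,\frac{R^k-1}{k\Delta}.
\]
The case $k=1$ equals $c\ip{u}{\tilde pq}$, and the case $k=2$ equals $c^2\|\tilde pq\|^2$. Therefore
\[
\frac{\ip{v}{\tilde pq}}{\ip{u}{\tilde pq}}\le\frac{\sqrt B\,\|\tilde pq\|}{\ip{u}{\tilde pq}}
=\Big(\frac{R^2-1}{2\Delta}\Big)^{1/2}\frac{\Delta}{R-1}=K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every $v\in U$, the two lemmas give
\[
F(v)\le F(u)+\ip{v}{pq}\le F(u)+K\ip{u}{pq}\le(K+1)F(u).\qedhere
\]
\end{proof}

\subsection{Optimality of the Guarantee}

\begin{thm}\label{thm:lower}
Fix $T$, $u_{max}$, $\Delta>0$ and any estimate with $y_0=0$. Consider the systems within error $\Delta$ that have $n=1$, $\gamma=\hg$ and $i(0)=0$. There is a constant $C$ such that, for all sufficiently small $B$, the worst case loss on these systems is at least
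\begin{enumerate}[(i)]
\item $(1-C\sqrt B)\,K(\Delta)$ for every open loop strategy;
\item $(1-C\sqrt B)\,(K(\Delta)-1)$ for every causal strategy.
\end{enumerate}
\end{thm}
\begin{proof}
For $\tau\in[0,T)$ and $0<h\le T-\tau$, consider a \emph{surge} of interest at time $\tau$:
\[
\beta=\hb+(\Delta/h)\one_{(\tau,\tau+h]} .
\]
Put $g(t)=\exp\int_t^T(\hb-\hg)$ and $P(t)=\exp\int_t^T(\beta-\hg)$, so that $g\le P\le Rg$. Under $v\in U$ the state equation reads $\dot i=(\beta-\hg)i+v-(\beta i+v)i$. Hence
\[
F(v)=\int v(t)P(t)\exp\Big(-\int_t^T(\beta i+v)\Big)dt .
\]
Here $\int v\,dt\le\sqrt{BT}$ and $i\le\sqrt{BT}\exp\int\beta\,dt$, and $\int\beta\,dt$ does not depend on $\tau$ or $h$. Thus
\[
(1-C\sqrt B)\ip vP\le F(v)\le\ip vP
\]
with $C$ independent of $\tau,h,v$. For small $B$ the control $\sqrt BP/\|P\|$ belongs to $U$, and so
\begin{equation}
(1-C\sqrt B)\,\frac{F(v)}{F^*}\le\frac{\ip vP}{\sqrt B\,\|P\|}\qquad(v\in U).
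\label{eq:lin}
\end{equation}
As $h\to0$, the function $P$ converges in $L^2$ to
\begin{equation}
p_\tau=g\,\big(1+(R-1)\one_{[0,\tau]}\big).
\label{eq:ptau}
\end{equation}

We now choose the time of the surge at random. Let $M=\|g\|^2$, and define $\xi(\tau)$ by
\[
\|p_\tau\|^2=M+(R^2-1)\int_0^\tau g^2=Me^{2\Delta\xi(\tau)} .
\]
Then $\xi$ is an increasing bijection from $[0,T]$ to $[0,1]$, and $(R^2-1)g^2dt=2\Delta Me^{2\Delta\xi}d\xi$. Draw $\tau$ so that $\xi(\tau)$ is uniform. Then
\[
\E_\tau\frac{p_\tau(t)}{\|p_\tau\|}
=\frac{g(t)}{\sqrt M}\Big(\int_0^1e^{-\Delta z}dz+(R-1)\int_{\xi(t)}^1e^{-\Delta z}dz\Big)
=\frac{R-1}{\Delta\sqrt M}\,g(t)e^{-\Delta\xi(t)} .
\]
Consequently
\begin{equation}
\Big\|\E_\tau\frac{p_\tau}{\|p_\tau\|}\Big\|^2=\frac{(R-1)^2}{\Delta^2}\cdot\frac{2\Delta}{R^2-1}=\frac1{K^2},
\qquad
\E_\tau\frac{\sqrt M}{\|p_\tau\|}=\frac{R-1}{\Delta R}\le\frac1{K^2}.
\label{eq:avg}
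\end{equation}

Let a strategy have worst case loss $\Lambda$, and let $u^0$ be the control it uses when $\beta=\hb$. An open loop strategy uses $u^0$ under every surge. Take expectations in (\ref{eq:lin}), let $h\to0$, and average over $\tau$. By (\ref{eq:avg}) and Cauchy--Schwarz, $(1-C\sqrt B)/\Lambda\le1/K$. This proves (i).

Under a surge at $\tau$, a causal strategy uses a control $v$ that agrees with $u^0$ on $[0,\tau]$. Since $p_\tau=g$ after $\tau$,
\[
\ip{v}{p_\tau}\le\ip{u^0}{p_\tau}+\sqrt{BM}.
\]
The same steps give $(1-C\sqrt B)/\Lambda\le1/K+1/K^2$. This proves (ii), because $K^2/(K+1)\ge K-1$.
\end{proof}

By Theorems \ref{thm:main} and \ref{thm:lower}, the price of the error $\Delta$ lies in $[K,K+1]$ for open loop strategies and in $[K-1,K+1]$ for causal ones.

\subsection{Exact Stochastic Networks}

The guarantee does not need the mean field approximation when $\hb=0$. Consider $N\ge2$ nodes with an arbitrary initial state. A susceptible node $j$ becomes infected at rate $u(t)+\sum_{k\text{ infected}}\beta_{jk}(t)$, and an infected node $j$ becomes susceptible at rate $\gamma_j(t)\le\hg(t)$. Now $F(u)$ is the expected infected fraction at time $T$, and $F^*=\sup_UF$ is the best open loop reach. Take the estimate $(0,\hg,0)$, and define $\varepsilon$ as in Definition \ref{def:error}.

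\begin{thm}\label{thm:stoch}
\begin{enumerate}[(i)]
\item If $\Delta\ge\min\{\int\varepsilon\,dt,\ \ln N+\int\hg\,dt\}$, a hedged campaign with parameter $\Delta$ has loss at most $K(\Delta)+1$.
\item Let $\hg=0$. A hedged campaign with parameter $\ln N$ has loss at most
\[
K(\ln N)=\Big(\frac{(N+1)\ln N}{2(N-1)}\Big)^{1/2}
\]
on every time varying network of $N$ nodes. For small $B$, every open loop strategy has worst case loss at least $(1-N\sqrt{BT})K(\ln N)$ on these networks.
\item The campaign of (ii) also has loss at most $K(\ln N)$ for the expected fraction ever informed in every stochastic SIR epidemic on $N$ nodes whose spreading and recovery rates are constant in time.
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{app:stoch}.
\end{proof}

When the cap is inactive, the campaign of (ii) is
\[
u(t)=\sqrt{\frac{B}{2\ln N}}\,\Big(t+\frac{T}{N^2-1}\Big)^{-1/2}.
\]
It uses only the population size, the deadline and the budget.

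\section{Analysis of the Hedged SIR Campaign}
\label{sec:siran}

In the SIR model, a person recruited too early may have stopped spreading when interest rises. The comparison principle no longer applies, and $\Gamma$ enters the bounds.

\subsection{Direct Recruitment}

Let $g(t)=\exp\int_t^T(\hb-\hg)$ as before. We use the control
\begin{equation}
u=\min\{u_{max},\ c\,g\,e^{-(\Delta+\Gamma)x}\},\qquad x(t)=\frac1B\int_0^tu^2,\qquad x(T)=1 .
\label{eq:sirhedge}
\end{equation}
A suitable $c$ exists by the intermediate value theorem, as in Theorem \ref{thm:exist}.

\begin{thm}\label{thm:sir}
Let $B_2=0$ and $\Delta>0$, and consider the systems (\ref{eq:sir}) within error $\Delta$ of the estimate.
\begin{enumerate}[(i)]
\item The control (\ref{eq:sirhedge}) has loss at most $K(\Delta+\Gamma)+2+2\Gamma$ on all of them.
\item If $y_0=0$ and $B$ is sufficiently small, every causal strategy has worst case loss at least $K(\Delta)-2e^\Gamma$.
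\item If $\hb=0$, $\hg\equiv e^\Delta/T$, $y_0=0$ and $B$ is sufficiently small, every causal strategy has worst case loss at least $e^{\Delta/2}/6$.
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{app:sir}.
\end{proof}

For bounded $\Gamma$ the price is therefore $\sqrt{\Delta/2}+O(1)$. By (iii), the uniformity of Theorem \ref{thm:main} in the deadline has no counterpart for SIR.

\subsection{Direct Recruitment and Word-of-mouth Control}

\begin{thm}\label{thm:wom}
Let $\bar u=\min\{u_{2max},\sqrt{B_2/T}\}$. Let $u_1$ be a hedged campaign with parameter $\Delta>0$ for the estimate $(\hb+\bar u,0,y_0)$, and let $u_2\equiv\bar u$. On every system (\ref{eq:sir}) within error $\Delta$ of $(\hb,\hg,y_0)$, this pair has loss at most $2e^\Gamma(K(\Delta)+1)$. If $y_0=0$, every open loop strategy has worst case loss at least $(1-o(1))K(\Delta)/(2e^\Gamma)$ as $B\to0$ with $B_2$ fixed.
\end{thm}
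\begin{proof}
For a rate $b$ and a control $v$, let $\Phi_b(v)=z(T)$, where
\[
\dot z=(1-z)(bz+v),\qquad z(0)=i_0 .
\]
Write $\Phi=\Phi_{\beta+\bar u}$. For an admissible pair $(v_1,v_2)$, let $\tilde v(t)=v_1(2t)$ for $t\le T/2$ and $\tilde v(t)=0$ afterwards. Then $\tilde v\in U$. We claim that
\begin{equation}
G(v_1,\bar u)\ge e^{-\Gamma}\Phi(v_1),\qquad G(v_1,v_2)\le2\Phi(\tilde v).
\label{eq:sandwich}
\end{equation}
The function $\Phi$ is the reach of an SIS system with $n=1$ and no recovery, within error $\Delta$ of $(\hb+\bar u,0,y_0)$. Also, $\tilde v$ is open loop if $v_1$ is. So both assertions follow from (\ref{eq:sandwich}) and Theorems \ref{thm:main} and \ref{thm:lower}(i).

For the first inequality, let $I(t)=i(t)\exp\int_0^t\gamma$ under the pair $(v_1,\bar u)$. Then $\dot I=-\dot s\exp\int_0^t\gamma\ge-\dot s$, so $s\ge1-I$. Hence
\[
\dot I\ge s\big((\beta+\bar u)I+v_1\big)\ge(1-I)\big((\beta+\bar u)I+v_1\big).
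\]
Comparison gives $I(T)\ge\Phi(v_1)$, and $G\ge i(T)\ge e^{-\Gamma}I(T)$.

For the second, $i\le1-s$ gives $G(v_1,v_2)\le\Phi_{\beta+v_2}(v_1)$ by comparison. The odds $z/(1-z)$ satisfy a linear equation, whose solution is
\[
\frac{\Phi_b(v)}{1-\Phi_b(v)}=\frac{i_0}{1-i_0}\,e^{\int_0^T(b+v)}+\int v(t)\,e^{\int_t^T(b+v)}dt .
\]
The budget and the cap on $v_2$ give $\int_t^Tv_2\le\bar u\sqrt{T(T-t)}\le\bar u\,(T-t/2)$. Therefore
\[
\int_t^T(\beta+v_2+v_1)\le\int_{t/2}^T(\beta+\bar u+2\tilde v)\qquad(0\le t\le T).
\]
Substituting $t/2$ for $t$ in the odds formula for $\Phi(2\tilde v)$ yields $\Phi_{\beta+v_2}(v_1)\le\Phi(2\tilde v)$. Finally, half of the trajectory under $2\tilde v$ is a subsolution for the control $\tilde v$, so $\Phi(2\tilde v)\le2\Phi(\tilde v)$.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{Comparison Between Hedged, Plug-in and Constant Control}

The next theorem gives the sensitivity of the campaign that treats the estimate as exact. Its upper bound allows errors of both signs.

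\begin{thm}\label{thm:plug}
Consider the SIS model with $n=1$, $\gamma=\hg$ and $i(0)=y_0$.
\begin{enumerate}[(i)]
\item If $\int|\beta-\hb|\,dt\le\Delta$, a plug-in campaign has loss at most $\cosh\Delta$.
\item Let $y_0=0$ and $B\to0$. Over the systems within error $\Delta$, a plug-in campaign has worst case loss at least $(1-o(1))\cosh(\Delta/2)$. For the constant control $\sqrt{B/T}$, the same bound holds after multiplication by $\min g/\max g$.
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{app:plug}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Error $\Delta$ & 1 & 2 & 5 & 10 & 20\\
\hline
Any open loop strategy, at least & 1.04 & 1.14 & 1.59 & 2.23 & 3.16\\
Hedged campaign, at most & 2.05 & 2.15 & 2.60 & 3.24 & 4.17\\
Plug-in campaign, at least & 1.12 & 1.54 & 6.13 & 74.2 & 11013\\
\hline
\end{tabular}
\caption{Worst case loss in the SIS model. The rows evaluate $K(\Delta)$, $K(\Delta)+1$ and $\cosh(\Delta/2)$.}
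\label{tab:loss}
\end{table}

Table \ref{tab:loss} evaluates the bounds. Three consequences stand out.
\begin{enumerate}[(i)]
\item In a homogeneous population, small errors in the spreading rate are harmless. The plug-in loss is $1+O(\Delta^2)$ for all deadlines and rates, and $K(\Delta)=1+\Delta^2/24+O(\Delta^4)$ shows that no open loop strategy has a better order.
\item The time varying examples of \cite{kk14} have $T=5$, $\gamma=0.1$ and $0\le\beta(t)\le2$. With $\hb=0$ and $\Delta=10$, one SIS campaign is within a factor $3.24$ of the optimum for every profile in this range.
\item For $N=10^9$, the explicit campaign of Theorem \ref{thm:stoch}(ii)--(iii) loses at most a factor $3.22$, with no knowledge of the network.
\end{enumerate}

\subsection{The Need for a Pessimistic Estimate}
\label{sec:sign}

\begin{thm}\label{thm:sign}
Let $\Delta>0$, $n=1$, $i(0)=0$ and $\hb=\hg=\gamma\equiv e^{\Delta/2}/T$. For sufficiently small $B$, every open loop strategy has worst case loss at least $e^{\Delta/4}/6$ over the SIS systems with $\int|\beta-\hb|\,dt\le\Delta$.
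\end{thm}
\begin{proof}
See \ref{app:sir}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

A good campaign does not require an accurate forecast of public interest. In the mean field SIS model, a pessimistic estimate with integrated error $\Delta$ costs a factor $\sqrt{\Delta/2}+O(1)$ in the worst case. Discounting the usual control by the budget already spent attains this guarantee on every network, and feedback improves the price by at most two. Similar guarantees hold for exact stochastic networks and for homogeneous SIR epidemics with bounded integrated recovery rate.

We have not determined where the open loop SIS price lies in $[K,K+1]$, nor the exact dependence of the SIR price on $\Gamma$. Our controls are untargeted, and the price of uncertainty for campaigns that also choose whom to recruit remains open.

\appendix

\section{Proof of Theorem \ref{thm:stoch} (Exact Stochastic Networks)}
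\label{app:stoch}

Fix a node $j_0$, and let $\pi(u)$ be the probability that it is infected at time $T$. It suffices to prove the upper bounds for $\pi$ and then average over $j_0$. For the estimate $(0,\hg,0)$,
\[
\lambda(t)=\exp\Big(-\int_t^T(\hg+u)\Big),\qquad y(\tau)=\int_0^\tau u(t)\frac{\lambda(t)}{\lambda(\tau)}\,dt .
\]

\emph{Part (i).} Fix $v\in U$. On the time line of each node $j$, place independent Poisson processes of
\begin{itemize}
\item incoming arrows from each other node $k$, at rate $\beta_{jk}$;
\item recovery marks at rate $\gamma_j$, and dummy marks at rate $\hg-\gamma_j$;
\item recruitment points at rate $u$, and extra points at rate $v$.
\end{itemize}
Infection starts at seeds and recruitment points, moves forward along lines and across arrows, and stops at recovery marks. Dummy marks have no effect. Treating the extra points as recruitment points gives the process under $u+v$, and $\pi(v)\le\pi(u+v)$.

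We explore backward in time. Keep a list of space-time points, initially $\{(j_0,T)\}$. Repeatedly remove the latest point $(j,\tau)$, and discard it if it lies in a segment already explored. Otherwise explore the \emph{segment} $\{j\}\times(\sigma,\tau]$, where $\sigma$ is the last mark of either kind on line $j$ strictly before $\tau$, or $0$ if there is none. We call $\tau$ its top. Add $(k,t)$ to the list for each arrow from $k$ that enters the segment at a time $t$. Add $(j,\sigma)$ if the segment ends at a dummy mark.

The procedure ends almost surely. Node $j_0$ is infected at $T$ exactly when some segment contains a recruitment point or reaches a seed at time $0$. Call a segment \emph{hit} if it contains a recruitment point, and \emph{active} if no segment explored before it is hit.

Tops are processed in decreasing order. So when a segment is started at $(j,\tau)$, nothing on $\{j\}\times[0,\tau)$ has been examined, and the processes there have their original law given the past. Conditionally on the past, three facts follow, for $t<\tau$:
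\begin{itemize}
\item the segment is hit with probability $y(\tau)$;
\item line $j$ has no mark and no recruitment point in $(t,\tau)$ with probability $\lambda(t)/\lambda(\tau)$;
\item the segment contains time $t$ and is not hit with probability $(1-y(t))\lambda(t)/\lambda(\tau)=p(t)/\lambda(\tau)$.
\end{itemize}

Let $\nu(A)$ be the expected number of active segments with top in $A$. This is a finite measure with $\nu(\{T\})=1$. The function
\[
q(t)=\int_{[t,T]}\frac{\nu(d\tau)}{\lambda(\tau)}
\]
is nonincreasing and at least $1$. At most one active segment is hit, so
\[
\pi(u)\ge\int y\,d\nu=\ip{u}{\lambda q}\ge\ip{u}{pq}.
\]
If $j_0$ is infected under $u+v$ but not under $u$, then some active segment that is not hit contains an extra point. The expected number of such points is $\ip{v}{pq}$. Hence $\pi(v)\le\pi(u)+\ip{v}{pq}$. These are the inequalities (\ref{eq:transfer}), so by Lemma \ref{lem:discount} it remains to show $q(0)\le e^\Delta$. We give two bounds.

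First, each active segment other than the first is created by an arrow or a dummy mark of an active segment that is not hit. For a parent with top $\tau$, this happens at time $t<\tau$ with intensity at most $\varepsilon(t)\lambda(t)/\lambda(\tau)$. So $\nu(dt)\le\varepsilon\lambda q\,dt$ on $[0,T)$. This gives $q(t)\le1+\int_t^T\varepsilon q$, and hence $q(0)\le\exp\int\varepsilon\,dt$.

Second, let $\nu_0$ be defined like $\nu$ but counting all segments. The segments do not depend on the recruitment points. The ancestors of a segment with top $\tau$ cover the times $(\tau,T]$, so it is active with conditional probability at most $\exp(-\int_\tau^Tu)$. Therefore
\[
q(0)\le\int e^{\int_\tau^T\hg}\,\nu_0(d\tau)=e^{\int_0^T\hg}\int e^{-\int_0^\tau\hg}\,\nu_0(d\tau).
\]
The last integral is the expected number of segments that reach time $0$, which is at most $N$. This proves (i).

\emph{Part (ii).} Now $p=\exp(-\int u\,dt)$ is constant, and every segment reaches time $0$. The number $Z(t)$ of segments containing time $t$ is nonincreasing, with values in $[1,N]$. Condition on the arrows and the initial state. If some segment reaches a seed, then $j_0$ is infected under every control. Otherwise it is infected under $v$ with probability $1-e^{-\ip vZ}$. With $K=K(\ln N)$, Lemma \ref{lem:discount} and concavity give
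\[
1-e^{-\ip vZ}\le1-e^{-K\ip uZ}\le K\big(1-e^{-\ip uZ}\big).
\]

For the lower bound, take the complete graph without seeds. Give every edge the rate $h^{-2}$ during $(\tau,\tau+h]$ and the rate $0$ otherwise. As $h\to0$, uniformly in $v\in U$,
\[
F(v)\to1-e^{-\ip{v}{p_\tau}},
\]
where $p_\tau$ is given by (\ref{eq:ptau}) with $g\equiv1$ and $R=N$. The limit lies between $(1-N\sqrt{BT})\ip{v}{p_\tau}$ and $\ip{v}{p_\tau}$. So (\ref{eq:lin}) holds in the limit with $P=p_\tau$ and $C=N\sqrt T$, and (\ref{eq:avg}) finishes the proof.

\emph{Part (iii).} Draw in advance an infectious period for each node and an exponential transmission delay for each directed edge. Replace a delay by $\infty$ if it exceeds the infectious period of the sender. Let $Z(t)$ count the nodes whose shortest total delay to $j_0$ is at most $T-t$. Node $j_0$ is informed by time $T$ exactly when a node counted at time $0$ is a seed, or a node counted at some time $t$ has a recruitment point at $t$. Again $Z$ is nonincreasing with values in $[1,N]$, and the upper bound argument of (ii) applies. \qed

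\section{Proofs of Theorem \ref{thm:sir} (SIR with Direct Recruitment) and Theorem \ref{thm:sign}}
\label{app:sir}

Write $G(v)=G(v,0)$. For a rate $b$, let $P_b$ solve $-\dot P_b=(b-\gamma)P_b+\gamma$ with $P_b(T)=1$. Explicitly,
\begin{equation}
P_b(t)=e^{\int_t^T(b-\gamma)}+\int_t^T\gamma(\sigma)\,e^{\int_t^\sigma(b-\gamma)}d\sigma .
\label{eq:Pb}
\end{equation}
This is increasing in $b$, and $P_0\equiv1$. Put $L(v)=i_0P_\beta(0)+\ip{v}{P_\beta}$ and $A=2+2\Gamma$. We first show that
\begin{equation}
\big(1-AG(v)\big)L(v)\le G(v)\le L(v)\qquad(v\in U).
\label{eq:GL}
\end{equation}
By continuity we may assume $i_0>0$. Let $(s,i,r)$ be the trajectory under $v$, and let $z=G(v)<1$. The derivative of $P_{\beta s}\,i+r$ is $P_{\beta s}\,vs$. Hence $z=i_0P_{\beta s}(0)+\ip{vs}{P_{\beta s}}$. Since $1-z\le s\le1$, formula (\ref{eq:Pb}) gives
\[
(1-z)\,e^{-\int\beta(1-s)dt}\,L(v)\le z\le L(v).
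\]
We bound the exponent using $1-s=i+r$. First, $\int\beta si\,dt\le z$. Next, $\beta s\le\gamma+\frac d{dt}\ln i$, so integration by parts gives
\[
\int\beta sr\,dt\le\Gamma z+\int\gamma\,i\ln\frac{i(T)}{i}\,dt\le\Gamma z+\Gamma\,i(T)\le2\Gamma z .
\]
Thus $\int\beta(1-s)\,dt\le(1+2\Gamma)z/(1-z)$. The inequality $e^{-x}\ge1-x$ now yields (\ref{eq:GL}).

\emph{Part (i).} Let $q=P_\beta/g$. Then $q(T)=1$, and since $P_\beta\ge1$,
\[
-\frac d{dt}\ln q=\beta-\hb+\hg-\gamma+\frac{\gamma}{P_\beta}\in\big[0,\ \beta-\hb+\hg\big].
\]
So $q$ is nonincreasing with values in $[1,e^{\Delta+\Gamma}]$. Let $u$ be the control (\ref{eq:sirhedge}) and $K'=K(\Delta+\Gamma)$. Lemma \ref{lem:discount} with $p=g$ gives $G(v)\le L(v)\le K'L(u)$. By (\ref{eq:GL}),
\[
\big(1-AG(u)\big)G(v)\le K'G(u),
\]
which is trivial when the bracket is negative. As $G(v)\le1$, we obtain $G(v)\le(K'+A)G(u)$.

\emph{Part (ii).} Take $\gamma=\hg$, $i_0=0$ and the surges from the proof of Theorem \ref{thm:lower}. The functions $P_\beta$ are uniformly bounded and at least $1$. By (\ref{eq:GL}), inequality (\ref{eq:lin}) holds for $G$ with $P=P_\beta$ and a suitable $C$.

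Let $\rho=P_{\hb}/g$, which takes values in $[1,e^\Gamma]$ by the computation in (i). As $h\to0$, the function $P_\beta$ converges in $L^2$ to
\[
Q_\tau=P_{\hb}+(R-1)\rho(\tau)\,g\,\one_{[0,\tau]} .
\]
We have $Q_\tau/\rho(\tau)-p_\tau=g\,(\rho/\rho(\tau)-1)$, whose norm is at most $(e^\Gamma-1)\sqrt M$. Hence
\[
\Big\|\frac{Q_\tau}{\|Q_\tau\|}-\frac{p_\tau}{\|p_\tau\|}\Big\|\le\frac{2(e^\Gamma-1)\sqrt M}{\|p_\tau\|}.
\]
Repeat the proof of Theorem \ref{thm:lower}(ii) with this additional term, and use (\ref{eq:avg}). The worst case loss $\Lambda$ satisfies
\[
\frac{1-C\sqrt B}{\Lambda}\le\frac1K+\frac{2e^\Gamma-1}{K^2}.
\]
So $\Lambda\ge(1-C\sqrt B)(K-2e^\Gamma+1)$, which proves (ii) for small $B$.

\emph{Part (iii).} Use the same systems, now with $\gamma T=R$. Then $Q_\tau(t)=1+(R-1)e^{-\gamma(\tau-t)}\one_{\{t\le\tau\}}$, so
\begin{equation}
\varphi_\tau\le Q_\tau\le1+\varphi_\tau,\qquad \varphi_\tau(t)=Re^{-\gamma(\tau-t)}\one_{\{t\le\tau\}} .
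\label{eq:bump}
\end{equation}
Draw $\tau$ uniformly from $[T/2,T)$. Since $2\gamma\tau\ge1$,
\[
\|Q_\tau\|^2\ge\tfrac12RT(1-e^{-2\gamma\tau})\ge0.3\,RT .
\]
The control $v$ of a causal strategy agrees with $u^0$ up to time $\tau$, so $\ip{v}{Q_\tau}\le\sqrt{BT}+\ip{u^0}{\varphi_\tau}$. As $\E_\tau\varphi_\tau(t)\le2R/(\gamma T)=2$, the average of this bound is at most $3\sqrt{BT}$. By (\ref{eq:lin}),
\[
\frac{1-C\sqrt B}{\Lambda}\le\frac{3}{\sqrt{0.3R}}<\frac6{\sqrt R}.
\]
This proves (iii). \qed

\emph{Proof of Theorem \ref{thm:sign}.} For $\tau\in[T/2,T)$, set $\beta=0$ on $[\tau-\Delta/(2\gamma),\tau]$, and add a surge of mass $\Delta/2$ just after $\tau$. Elsewhere let $\beta=\hb$. The interval lies in $[0,T]$ because $\Delta\le e^{\Delta/2}$, and $\int|\beta-\hb|\,dt=\Delta$. Inequality (\ref{eq:lin}) holds as before, with $P(t)=\exp\int_t^T(\beta-\gamma)$. As $h\to0$, this function converges to $\max\{1,\varphi_\tau\}$, where $R$ is replaced by $e^{\Delta/2}=\gamma T$ in $\varphi_\tau$. The limit satisfies (\ref{eq:bump}), and an open loop strategy uses the same control for all $\tau$. The computation in (iii) gives $\Lambda\ge e^{\Delta/4}/6$ for small $B$. \qed

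\section{Proof of Theorem \ref{thm:plug} (Sensitivity of the Plug-in Campaign)}
\label{app:plug}

\emph{Part (i).} Let $u$ be a plug-in campaign, $i$ its true trajectory and $s=1-i$. The variable $\zeta=-\ln s$ satisfies
\[
\dot\zeta=\beta(1-e^{-\zeta})-\gamma(e^\zeta-1)+u .
\]
The right hand side and the reach $1-e^{-\zeta(T)}$ are concave in $\zeta$, so we can argue as in Mangasarian's sufficiency theorem \cite{mang}. Let $P>0$ solve $\dot P/P=\gamma/s-\beta s$ with $P(T)=s(T)$. If $\zeta_v$ corresponds to $v\in U$, concavity gives $\frac d{dt}\big(P(\zeta_v-\zeta)\big)\le P(v-u)$. Hence
\begin{equation}
F(v)\le F(u)+\ip{v-u}{P}.
\label{eq:tangent}
\end{equation}
Taking $v=0$ shows that $\ip uP\le F(u)$.

We next show that $Q=P/p$ satisfies $\max Q\le e^{2\Delta}\min Q$. For this we keep $u$ fixed and assume $y_0>0$, as we may by continuity. Let $\delta=\beta-\hb$ and $\Delta_\pm=\int\delta_\pm\,dt$. Put
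\[
X=\hb(i-y),\qquad Y=\gamma\Big(\frac1{1-i}-\frac1{1-y}\Big),\qquad W=u\Big(\frac1y-\frac1i\Big).
\]
All three are nonnegative where $i\ge y$ and nonpositive where $i\le y$. The state equations give
\[
\frac d{dt}\ln\frac iy=\delta s-X-W,\qquad \frac d{dt}\ln\frac{i(1-y)}{y(1-i)}=\delta-Y-W .
\]
Both logarithms start at $0$ and have the sign of $i-y$. Integrating the derivatives of their positive and negative parts gives $\int X_\pm\,dt\le\Delta_\pm$ and $\int Y_\pm\,dt\le\Delta_\pm$. By (\ref{eq:p}),
\[
\frac d{dt}\ln Q=X+Y-\delta s .
\]
So the total increase of $\ln Q$ is at most $2\Delta_++\Delta_-$, and its total decrease is at most $2\Delta_-+\Delta_+$. Both are at most $2\Delta$.

Let $m_1=\min Q$ and $m_2=\max Q$, and let $\E_x$ denote the average with respect to $u^2dt/B$. From $(Q-m_1)(m_2-Q)\ge0$ we get the Kantorovich inequality
\[
\E_xQ^2\le(m_1+m_2)\E_xQ-m_1m_2\le\frac{(m_1+m_2)^2}{4m_1m_2}(\E_xQ)^2\le\cosh^2\!\Delta\;(\E_xQ)^2 .
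\]
With $\tilde p=u/c$, Cauchy--Schwarz gives $\ip{v}{\tilde pQ}\le\cosh\Delta\,\ip{u}{\tilde pQ}$. The remainder $p-\tilde p$ is handled as in Lemma \ref{lem:discount}, so $\ip vP\le\cosh\Delta\,\ip uP$. By (\ref{eq:tangent}),
\[
F(v)\le F(u)+(\cosh\Delta-1)\ip uP\le F(u)\cosh\Delta .
\]

\emph{Part (ii).} As $B\to0$, both $y$ and $\int u\,dt$ are $O(\sqrt B)$, so $p\to g$ uniformly. If the cap were active somewhere, $u$ would be bounded below by a positive constant, which is impossible for small $B$. Hence $u=(1+o(1))\sqrt{B/M}\,g$. Take the surge at the time $\tau$ with $\int_0^\tau g^2=M/(R+1)$. Then $\|p_\tau\|^2=RM$ and $\ip{g}{p_\tau}=2RM/(R+1)$. By (\ref{eq:lin}), the worst case loss is at least
\[
(1-o(1))\frac{\sqrt M\,\|p_\tau\|}{\ip{g}{p_\tau}}=(1-o(1))\frac{R+1}{2\sqrt R}=(1-o(1))\cosh\frac\Delta2 .
\]
The claim for the constant control follows from the pointwise bound $\sqrt{B/T}\le(\max g/\min g)\sqrt{B/M}\,g$. \qed

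\end{document}
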